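# One Coefficient Is as Hard as the Whole Model in Locally Differentially Private Federated Learning with Composite Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Fay and Johansson showed that strongly convex federated problems with a nonsmooth regularizer can be solved under local differential privacy with squared error proportional to the dimension $d$. We prove that the factor $d$ is necessary even when only one coefficient of the solution is wanted. For any $n\ge2$ workers with sufficiently many records, we construct a polytope constraint and quadratic losses of condition number one for which one coefficient and the whole model have the same minimax error, up to a universal constant. The bound is tight in its logarithmic factor and holds for fully interactive protocols. For the weighted $\ell_1$-norm over a box, it holds up to a polylogarithmic factor at condition number two, even for deciding whether the coefficient is zero. The factor $d$ disappears if the regularizer is removed or the server is trusted.

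## 1. Introduction

In federated learning (FL) with local differential privacy (LDP), each worker must protect its records from everyone who sees its messages, including the server. Accuracy is usually measured for the model as a whole. Many uses of a model need much less: one coefficient, one prediction, or the answer to whether one feature was selected.

Suppose that $n$ workers hold $m$ records each, the local losses are $\mu$-strongly convex, and the sample gradients are bounded by $B$. The natural unit of squared error under $(\epsilon,\delta)$-LDP is

$$\sigma^2=\frac{B^2\ln(1/\delta)}{\mu^2\epsilon^2nm^2}.\tag{1}$$

Zhang, Fay and Johansson [1] treat objectives with a nonsmooth regularizer $g$. Their two examples are the indicator of a compact convex set and the weighted $\ell_1$-norm over a box. Using geometrically decreasing noise, they obtain the same linear dependence on $d$ as earlier methods [2, 3]. This suggests that the regularizer costs nothing. One may also hope that the error can be spread evenly, leaving order $\sigma^2$ in each coordinate. With a trusted server, output perturbation [4] does give a dimension-free error per coordinate for every $g$.

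Existing lower bounds do not rule out this hope. Lowy and Razaviyayn [3] determine the optimal excess risk up to logarithmic factors for sequentially interactive and compositional protocols. Other bounds cover sparse mean estimation [5] and protocols that split the sample between rounds [6]. These results concern the whole vector, and dividing a bound of order $d\sigma^2$ among the coordinates gives only $\sigma^2$. Nonsmooth functionals are known to be hard to estimate in Gaussian noise [7], and functionals of a distribution have been studied under LDP [8]. Neither model includes workers who hold many records and speak repeatedly.

The closest work concerns two-party privacy. McGregor et al. [9] use inner products and error-correcting codes to obtain low-sensitivity functions that are hard under pure privacy. Chen et al. [10, Theorem 1.11] handle approximate privacy, with a logarithmic loss, by summing inner products modulo two over short blocks. We use both ideas, and we gain the factor $\ln(1/\delta)$ by repeating records, as in Steinke and Ullman [11]. Two further steps are needed here. The hard function must depend only on the *sum* of $n$ workers' vectors, and it must be hard at the sharp scale $\sqrt n$. It must also be a coordinate of the solution of a well-conditioned convex problem.

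**Table 1.** Squared error for one coefficient with quadratic losses, under the conditions of Sections 2 and 4.

| Privacy model | Regularizer | Error | Reference |
|---|---|---|---|
| Trusted server | any | $O(\sigma^2/n)$ | output perturbation [4] |
| LDP | bounded proximal operator | $O(nd\sigma^2)$ | [1]; see Section 4.2 |
| LDP | none | $O(\sigma^2)$ | Proposition 4.5(b) |
| LDP | indicator of a polytope | $\Theta(d\sigma^2)$ | Theorem 4.3, Proposition 4.5(a) |
| LDP | weighted $\ell_1$-norm over a box | $\Omega(d\sigma^2/\ln^C(1/\delta))$ | Theorem 4.4 |

**Contribution.** We determine how far the guarantee of [1] can be improved when a single coefficient is requested. The optimal error is of order $d\sigma^2$, the same as for the whole vector. The lower bound holds for every $n\ge2$, with no restriction on rounds, message length or local computation. For the $\ell_1$ regularizer it is tight up to a polylogarithmic factor and also applies to feature selection. Unregularized quadratic problems have error $O(\sigma^2)$ per coefficient, so a public regularizer can cost a factor of order $d$. To our knowledge, this is the first such separation. Table 1 lists the rates.

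**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The vector $(x;y)$ stacks $x$ and $y$, and $x_\ell$ is the $\ell$-th coordinate of a model $x$. Convolution is denoted by $*$ and total variation distance by $\mathrm{TV}$. The letters $c,C,C_0,C_1$ denote positive universal constants, which we have not optimized.

## 2. Problem Formulation and LDP

This section specifies the problems and the protocols that our bounds cover.

### 2.1 Problem Formulation

Worker $i\in[n]$ holds a data set $\mathcal D_i$ of $m$ records, which we identify with their losses $f_{il}$. The regularizer $g$ is public. The solution is

$$x^\star=\arg\min_{x\in\mathbb R^d}F(x)+g(x),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{l=1}^mf_{il}.\tag{2}$$

**Assumption 2.1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. The function $g$ is closed, proper and convex, with bounded domain. On this domain, $\|\nabla f_{il}\|\le B$ for all $i,l$.

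The task is to estimate the first coordinate $x_1^\star$.

### 2.2 Local Differential Privacy

A protocol has any finite number of rounds. A message may depend on the sender's data, the sender's private randomness and all earlier messages. The server has no data. The transcript $Y$ consists of all messages, including the final estimate $\hat x_1$.

We assume that messages have jointly measurable densities with respect to data-independent $\sigma$-finite measures, as discrete messages and Gaussian mechanisms do. Grouping the conditional densities by sender shows that $Y$ has a density

$$p(y\mid\mathcal D_1,\dots,\mathcal D_n)=\prod_{i=1}^np_i(y\mid\mathcal D_i).\tag{3}$$

Factors that do not depend on the data are absorbed into the base measure $dy$.

**Definition 2.2.** A protocol is $(\epsilon,\delta)$-LDP if $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for every event $O$, whenever $Y$ and $Y'$ are transcripts on inputs that differ in one record of one worker.

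Only the complete transcript is constrained, so no composition rule or allocation of the budget is presupposed. We work in the following regime.

**Assumption 2.3.** For a sufficiently large $C_0$,

$$n\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\Big(\frac{\epsilon}{8nd}\Big)^3,\qquad d\ge C_0\ln\frac1\delta,\qquad m\ge\frac d\epsilon .$$

## 3. Development of the Hard Instances

All our hard instances have records of the form

$$f_{il}(x)=f_0(x)-\langle b_{il},x\rangle,\qquad\|b_{il}\|\le B/2,\tag{4}$$

where $f_0$ is a public quadratic. The solution then depends on the data only through $\bar b=\frac1{nm}\sum_{i,l}b_{il}$. We encode a bit $s$ in $\bar b$ so that no LDP protocol can read it. We later choose $f_0$ and $g$ so that $x_1^\star$ is a large multiple of $s$.

Set

$$h=\big\lfloor\tfrac12\ln(1/\delta)\big\rfloor,\qquad r=\lfloor h/\epsilon\rfloor,\qquad k=\lfloor n/2\rfloor,\qquad N=34h.$$

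Since $\delta\le16^{-3}$, we have $h\ge4$ and $h\ge\frac13\ln(1/\delta)$. Form two teams, $I_1=[k]$ and $I_2=\{k+1,\dots,2k\}$. For $u,v\in\{0,1\}^N$, let $\chi(u,v)=\langle u,v\rangle\bmod2$. Fix any map $\phi:\{0,1\}^N\to[-1,1]^{2h}$.

**One block.** For $s\in\{0,1\}$, define a distribution $\nu_s$ of vectors $a_1,\dots,a_{2k}\in[-1,1]^{2h}$ as follows.

1. Draw $(u,v)$ uniformly among the pairs with $u\neq0$ and $\chi(u,v)=s$.
2. Draw $(a_i)_{i\in I_1}$ uniformly, conditioned on $\sum_{i\in I_1}a_i=\frac{\sqrt k}6\phi(u)$.
3. Independently of step 2, draw $(a_i)_{i\in I_2}$ uniformly, conditioned on $\sum_{i\in I_2}a_i=\frac{\sqrt k}6\phi(v)$.

To make the conditioning precise, let $U$ be the uniform density on the cube and $z$ the prescribed sum. For $k\ge2$, the tuple $(a_1,\dots,a_{k-1})$ has density $\prod_{i\le k}U(a_i)/U^{*k}(z)$, where $a_k=z-\sum_{i<k}a_i$. For $k=1$ we set $a_1=z$.

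**Many blocks.** Fix an integer $1\le J\le d/h$ and linear maps $E_1,\dots,E_J:\mathbb R^{4h}\to\mathbb R^d$ of norm at most one. Draw $J$ independent samples $(a_i^j)_i$ from $\nu_s$, all with the same $s$, and call their strings $(u^j,v^j)$.

Each worker in a team reserves $r$ records for each block. This is possible because $Jr\le d/\epsilon\le m$. In the records of block $j$, put

$$b_{il}=\frac B{\sqrt{8h}}E_j(a_i^j;0)\quad(i\in I_1),\qquad b_{il}=\frac B{\sqrt{8h}}E_j(0;a_i^j)\quad(i\in I_2).$$

All other $b_{il}$ are zero, so $\|b_{il}\|\le B/2$ throughout. Denote this distribution of the data by $\Pi_s$. With $w^j=(\phi(u^j);\phi(v^j))$, we have

$$\bar b=\mu\beta\sum_{j=1}^JE_jw^j,\qquad\beta=\frac{Br\sqrt k}{6\sqrt{8h}\,\mu nm},\qquad\frac\sigma{102}\le\beta\le\sigma.\tag{5}$$

The bounds on $\beta$ follow from $h/(2\epsilon)\le r\le h/\epsilon$, $n/3\le k\le n/2$ and the bounds on $h$.

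## 4. Analysis

We first show that the bit $s$ is hidden. We then derive the error bounds and compare them with what can be achieved. The proofs are in the Appendix.

### 4.1 What the Transcript Reveals

**Lemma 4.1.** *Consider a protocol in which worker $i\in[2k]$ has input $a_i\in[-1,1]^{2h}$, and let $P_a$ be its transcript law. Suppose that $P_a(O)\le e^hP_{a'}(O)+\delta'$ for all events $O$ whenever $a$ and $a'$ differ in one worker's input. Then the transcript laws under $\nu_0$ and $\nu_1$ are at total variation distance at most $2^{1-h}+2n\delta'$.*

Each worker may change the likelihood of a transcript by a factor $e^h$, so a direct argument allows a team to change it by $e^{kh}$. After averaging over inputs with a prescribed sum, however, the factor is at most $2^{8h}$ for every $k$. This follows from a bound on the maximum of a convolution, and it gives the sharp dependence on $n$.

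**Lemma 4.2.** *Under Assumption 2.3, for every choice of $\phi,J,E_j,f_0$ and every $(\epsilon,\delta)$-LDP protocol, the transcript laws under $\Pi_0$ and $\Pi_1$ are at total variation distance at most $1/8$. Consequently, if $x_1^\star=s\Delta$ almost surely under $\Pi_s$ for $s=0,1$, then some input of the form (4) has*

$$\mathbb E[(\hat x_1-x_1^\star)^2]\ge\Delta^2/10 .$$

### 4.2 Privacy-Utility Trade-off for One Coefficient

Our main result concerns the first type of regularizer in [1].

**Theorem 4.3.** *Let Assumption 2.3 hold, let $\mu,B>0$, and take $f_0(x)=\frac\mu2\|x\|^2$. There is a polytope $\mathcal C\subset\mathbb R^d$ whose indicator $g$ has the following properties. All inputs of the form (4) satisfy Assumption 2.1 with $L=\mu$. For every $(\epsilon,\delta)$-LDP protocol, one of these inputs has*

$$\mathbb E[(\hat x_1-x_1^\star)^2]\ \ge\ c\,d\sigma^2=c\,\frac{B^2d\ln(1/\delta)}{\mu^2\epsilon^2nm^2}.$$

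*Projection onto $\mathcal C$ is a convex quadratic program of size polynomial in $d$ and $1/\delta$.*

This polytope is designed for the proof. The next theorem treats a regularizer that is given in advance, the weighted $\ell_1$-norm over a box:

$$g(x)=\sum_{\ell=1}^d\omega_\ell|x_\ell|\quad\text{if }x\in[-\alpha,\alpha]^d,\qquad g(x)=\infty\quad\text{otherwise}.\tag{6}$$

**Theorem 4.4.** *Let Assumption 2.3 hold, and let $g$ be given by (6) with*

$$\min_\ell\omega_\ell\ge\mu\sigma,\qquad\alpha\ge\sqrt d\,\sigma,\qquad B\ge2\|\omega\|+6\mu\alpha\sqrt d.\tag{7}$$

*There are a quadratic $f_0$ and a number $\Delta>0$ with $\Delta^2\ge c\,d\sigma^2/\ln^C(1/\delta)$ such that the following holds. All inputs of the form (4) satisfy Assumption 2.1 with $L=2\mu$. Every $(\epsilon,\delta)$-LDP test between $x_1^\star=0$ and $x_1^\star=\Delta$ errs with probability at least $7/16$ on one of these inputs. Every $(\epsilon,\delta)$-LDP estimator of $x_1^\star$ has mean squared error at least $\Delta^2/10$ on one of them.*

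The first two conditions in (7) hold for any fixed positive weights and box once $m$ is large. The third makes the gradient bound compatible with the box.

In both theorems the regularizer causes the difficulty. If $g$ is deleted, $x^\star$ becomes an affine, $1/\mu$-Lipschitz function of $\bar b$. One round of the Gaussian mechanism then gives error $O(\sigma^2)$ in each coordinate.

For general upper bounds we use proximal gradient descent with the geometric allocation of [1]; see also [12]. Set

$$\gamma=\frac1{2L},\qquad\lambda=1-\gamma\mu,\qquad\rho=\frac{\epsilon^2}{9\ln(1/\delta)},\qquad\xi_t^2=\frac{2B^2}{m^2\rho(1-\lambda)\lambda^{T-t}}.$$

In round $t\in[T]$, worker $i$ sends $\nabla f_i(x^t)+S_t\zeta_i^t$, where the $\zeta_i^t\sim\mathcal N(0,\xi_t^2I_d)$ are independent and $S_t$ is specified below. The server broadcasts

$$x^{t+1}=\operatorname{prox}_{\gamma g}\Big(x^t-\frac\gamma n\sum_{i=1}^n\big(\nabla f_i(x^t)+S_t\zeta_i^t\big)\Big).\tag{8}$$

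**Proposition 4.5.** *Let $\epsilon\le1$ and $\delta\le1/e$. In both of the following cases, (8) is $(\epsilon,\delta)$-LDP.*

*(a) Under Assumption 2.1, take $S_t=1$ and $x^1\in\operatorname{dom}g$. Then*

$$\mathbb E\|x^{T+1}-x^\star\|^2\le\lambda^{2T}\|x^1-x^\star\|^2+18d\sigma^2 .$$

*(b) Let $g=0$. Let the $f_{il}$ be quadratics, with possibly private Hessians, such that each $f_i$ is $\mu$-strongly convex and $L$-smooth. Suppose that $\|x^\star\|\le R$ and $\|\nabla f_{il}(x)\|\le B$ for $\|x\|\le R$, where $R\ge360d\sigma$. Take $x^1=0$, $S_t=\max\{1,\|x^t\|/R\}$, and the least $T$ with $\lambda^T\le\sigma/R$. Then, for every unit vector $v$,*

$$\mathbb E\langle v,x^{T+1}-x^\star\rangle^2\le91\sigma^2 .$$

Part (a) is a routine variant of the analysis in [1], included to show that Theorem 4.3 is tight. To compare the two, note that the modulus $\mu_f$ in [1] belongs to the stacked objective and equals $\mu/n$. The Lyapunov function there sums over $n$ local models. For $\mu\le n$, the resulting error floor per model is $O(nd\sigma^2)$. Averaging before the proximal step removes the factor $n$. By Theorem 4.3, nothing more than a constant can be removed after that, even for one coefficient.

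A trusted server avoids the factor $d$ for every $g$. By strong convexity, changing one record moves $x^\star$ by at most $2B/(\mu nm)$. Gaussian output perturbation therefore has error $18\sigma^2/n$ per coordinate.

## 5. Conclusions

Under LDP, one coefficient of a composite problem can be as hard to estimate as all $d$ coefficients. This already happens with two workers, a public regularizer and perfectly conditioned quadratic losses. A dynamic allocation of the budget attains the optimal order, and no other protocol improves on it.

The lower bounds concern worst-case data, require $m\ge d/\epsilon$, and have very small constants. We leave open the rate for smaller $m$ and the exact logarithmic factor for the $\ell_1$ regularizer.

## A. Appendix

### A.1 Proof of Lemma 4.1

We use the following consequence of the sharp Young inequality.

**Fact A.1** (Bobkov and Chistyakov [13]). *If $\psi_1,\dots,\psi_k$ are probability densities on $\mathbb R^D$ bounded by $M$, then $\psi_1*\dots*\psi_k\le(e/k)^{D/2}M$.*

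The inequality holds at every point, because it is trivial for $k=1$ and the convolution is continuous for $k\ge2$. It also holds for compactly supported functions with values in $[0,M]$ and integral at most one. Indeed, such a function can be completed to a density bounded by $M$ by adding mass outside its support.

**Step 1: truncation.** By (3), the transcript density is $p(y\mid a)=\prod_ip_i(y\mid a_i)$. Define

$$\bar p_i(y)=\int p_i(y\mid a_i)U(a_i)\,da_i,\qquad\bar p=\prod_i\bar p_i.$$

Then $\bar p$ is the transcript density for independent uniform inputs. Let $\Lambda_i(y,a_i)$ equal $p_i(y\mid a_i)/\bar p_i(y)$ when this ratio is defined and at most $2e^h$, and zero otherwise. Put

$$\tilde p(y\mid a)=\bar p(y)\prod_i\Lambda_i(y,a_i)\le p(y\mid a).$$

Fix any $a$, and let $O_i=\{y:p_i(y\mid a_i)>2e^h\bar p_i(y)\}$. Apply the privacy hypothesis to $O_i$ and average over a uniform replacement for $a_i$. This gives

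$$P_a(O_i)\le e^h\int_{O_i}\bar p_i(y)\prod_{i'\ne i}p_{i'}(y\mid a_{i'})\,dy+\delta'\le\tfrac12P_a(O_i)+\delta'.$$

Hence $P_a(O_i)\le2\delta'$. Since $\tilde p=p$ almost everywhere outside $\bigcup_iO_i$,

$$\int\big(p(y\mid a)-\tilde p(y\mid a)\big)\,dy\le2n\delta'\qquad\text{for every }a.\tag{9}$$

**Step 2: the factor of one team.** Fix $y$ and $u$, and let $z=\frac{\sqrt k}6\phi(u)$. By the definition of the conditional law,

$$G_y(u):=\mathbb E\Big[\prod_{i\in I_1}\Lambda_i(y,a_i)\,\Big|\,u\Big]=\frac{\big((\Lambda_1(y,\cdot)U)*\dots*(\Lambda_k(y,\cdot)U)\big)(z)}{U^{*k}(z)}.$$

Each $\Lambda_i(y,\cdot)U$ is supported on the cube, has integral at most one, and is bounded by $2e^h4^{-h}$. By Fact A.1 with $D=2h$, the numerator is at most $(e/k)^h\,2e^h4^{-h}$.

For the denominator, let $Z$ be a sum of $k$ independent uniform variables on $[-1,1]$. Its density $\psi$ is symmetric and unimodal, and Fact A.1 gives $\psi\le1/\sqrt k$. Thus $\Pr[|Z|\le\sqrt k/6]\le1/3$. Chebyshev's inequality gives $\Pr[|Z|>\sqrt k]\le1/3$. So the set $\{t:\sqrt k/6<|t|\le\sqrt k\}$ has probability at least $1/3$ and length less than $2\sqrt k$. By unimodality, $\psi(t)\ge1/(6\sqrt k)$ whenever $|t|\le\sqrt k/6$.

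Every coordinate of $z$ lies in this range, so $U^{*k}(z)\ge(36k)^{-h}$. The powers of $k$ cancel, and

$$0\le G_y(u)\le2(9e^2)^h\le2^{8h}.\tag{10}$$

The same bound holds for the factor $G'_y(v)$ of the second team.

**Step 3: cancellation.** Draw $u\ne0$ and $v$ uniformly and independently, and then draw $a$ as in Section 3. The bit $\chi=\chi(u,v)$ is fair, and $a\sim\nu_s$ given $\chi=s$. The teams are independent given $(u,v)$. Therefore, by (9),

$$\mathrm{TV}=\int\big|\mathbb E[(-1)^\chi p(y\mid a)]\big|\,dy\le2n\delta'+\int\bar p(y)\,\big|\mathbb E[(-1)^\chi G_y(u)G'_y(v)]\big|\,dy.$$

The matrix $((-1)^{\chi(u,v)})_{u,v}$ has orthogonal rows and operator norm $2^{N/2}$. By (10), the vectors $G_y$ and $G'_y$ have norm at most $2^{N/2}2^{8h}$. As in Lindsey's lemma,

$$\big|\mathbb E[(-1)^\chi G_y(u)G'_y(v)]\big|\le\frac{2^{3N/2}\,2^{16h}}{(2^N-1)2^N}\le2\cdot2^{16h-N/2}=2^{1-h}.$$

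Since $\int\bar p\,dy=1$, the lemma follows. ∎

### A.2 Proof of Lemma 4.2

Fix the vectors of all blocks except block $j$. Changing $a_i^j$ changes at most $r$ records of worker $i$. Applying Definition 2.2 $r$ times gives the multiplicative factor $e^{r\epsilon}\le e^h$ and the additive term

$$\delta\,\frac{e^{r\epsilon}-1}{e^\epsilon-1}\le\frac{\delta e^h}\epsilon\le\frac{\sqrt\delta}\epsilon=:\delta'.$$

Thus Lemma 4.1 applies to block $j$ for every value of the other blocks. If $n$ is odd, the factor of the unused worker is absorbed into $dy$.

The blocks are independent, so we can pass from $\Pi_0$ to $\Pi_1$ by replacing $\nu_0$ with $\nu_1$ in one block at a time. We have $J\le d/4$ and $2^{1-h}\le4\delta^{(\ln2)/2}\le4\delta^{1/3}$. The triangle inequality gives

$$\mathrm{TV}\le\frac d4\Big(4\delta^{1/3}+\frac{2n\sqrt\delta}\epsilon\Big)\le\frac{nd\,\delta^{1/3}}\epsilon\le\frac18.$$

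For a fair bit $s$, every test therefore errs with probability at least $(1-1/8)/2=7/16$. Suppose that $x_1^\star=s\Delta$, and consider the test that rounds $\hat x_1$ to the nearer of $0$ and $\Delta$. Whenever it errs, $|\hat x_1-x_1^\star|\ge|\Delta|/2$. The average squared error is at least $7\Delta^2/64\ge\Delta^2/10$, so some input has at least this error. ∎

### A.3 Proof of Theorem 4.3

For an integer $Q$ and a symbol $q\in[Q]$, let $o(q)=(\cos(2\pi q/Q);\sin(2\pi q/Q))$. Distinct symbols give points at distance at least $2\sin(\pi/Q)\ge4/Q$.

**The encoding.** Take $Q=2^{70}$. At most $2^hQ^{h/2}$ words of $[Q]^h$ lie within Hamming distance less than $h/2$ of a given word. Greedy selection therefore yields $Q^{h/2}2^{-h}=2^N$ words at pairwise distance at least $h/2$. Index them by $u\in\{0,1\}^N$, and obtain $\phi(u)$ by replacing each symbol $q$ with $o(q)$.

Put $w_{u,v}=(\phi(u);\phi(v))$ and $\tau=\sqrt h/Q$. Then

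$$\|w_{u,v}\|^2=2h,\qquad\|w_{u,v}-w_{u',v'}\|^2\ge8\tau^2\quad\text{if }(u,v)\ne(u',v').\tag{11}$$

**The polytope.** Let $\mathcal C_0\subset\mathbb R^{1+4h}$ be the convex hull of the points $(\tau\chi(u,v);\,w_{u,v}/2)$. For $w=w_{u,v}$ and $s=\chi(u,v)$, we claim that

$$-\tau s\,(t-\tau s)+\langle w/2,\ y-w/2\rangle\le0\qquad\text{for all }(t;y)\in\mathcal C_0.\tag{12}$$

It suffices to check a generating point $(\tau s';w'/2)$. Since $\|w'\|=\|w\|$, the left side equals

$$\tau^2s(s-s')-\tfrac18\|w-w'\|^2.$$

This is zero for the point generated by $(u,v)$. For every other point it is nonpositive by (11).

Let $J=\lfloor(d-1)/(4h)\rfloor$, which is at least $d/(8h)$ when $C_0$ is large. Define

$$\mathcal C=\big\{\beta\,(\sqrt J\,t;\,y^1;\dots;y^J;\,0)\ :\ (t;y^j)\in\mathcal C_0\text{ for all }j\in[J]\big\},$$

where the final zero fills any unused coordinates. Let $E_j$ insert its argument into the coordinates of $y^j$. Writing each $(t;y^j)$ as a convex combination describes $\mathcal C$ with $J4^N\le d\,\delta^{-24}$ weights. This proves the assertion about projection.

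**The solution.** The minimizer $x^\star$ is the projection of $z=\bar b/\mu$ onto $\mathcal C$. Under $\Pi_s$, (5) gives $z=\beta(0;w^1;\dots;w^J;0)$, and $\chi(u^j,v^j)=s$ for all $j$. The point

$$x^\circ=\beta\,(\sqrt J\,\tau s;\,w^1/2;\dots;w^J/2;\,0)$$

therefore belongs to $\mathcal C$. Summing (12) over the blocks gives $\langle z-x^\circ,x-x^\circ\rangle\le0$ for all $x\in\mathcal C$. Hence $x^\star=x^\circ$, and $x_1^\star=s\Delta$ with

$$\Delta^2=\beta^2J\tau^2\ge\frac{d\sigma^2}{8\cdot102^2\,Q^2}.$$

**The gradient bound.** Points of $\mathcal C_0$ have squared norm at most $\tau^2+h/2\le2h$. With $z$ as above, every $x\in\mathcal C$ therefore satisfies

$$\|x\|\le\beta\sqrt{2hJ}=\|z\|\le B/(2\mu).$$

So $\|\mu x-b_{il}\|\le B$ on $\mathcal C$ for every input of the form (4), and Assumption 2.1 holds. Lemma 4.2 now gives the theorem. ∎

### A.4 Proof of Theorem 4.4

We make the optimality conditions of (2) evaluate a Boolean circuit. This uses the familiar correspondence between quadratic programs and symmetric threshold-linear networks [14]. We verify the solution directly.

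**The circuit.** Now take $Q=2^{34}$. Cut $u$ into $h$ symbols of $[Q]$, and obtain $\phi(u)$ by replacing each symbol $q$ with $o(q)$. The pair $(u,v)$ has $2h$ symbols. For each position $p\in[2h]$ and each $q\in[Q]$, introduce a leaf $(p,q)$ that is true exactly when the $p$-th symbol is $q$.

Each of the $h$ inner products modulo two between corresponding symbols of $u$ and $v$ depends on $2Q$ leaves, which is a constant number. A balanced tree of exclusive-or operations combines them into $\chi(u,v)$. Implement each of these operations by NOR gates with one or two inputs, and use double negations to reduce fan-out. We obtain a circuit for $1-\chi$ with the following properties.

- It has at most $C_1h$ vertices, including the leaves.
- Every vertex has fan-in and fan-out at most two.
- The output has depth $D\le C_1\ln h$, where depth is the length of a longest path from a leaf.

Take $J=\lfloor(d-1)/(C_1h)\rfloor$ copies. For large $C_0$, we have $J\ge d/(2C_1h)$. Feed their outputs into one additional NOR gate. Assign this top gate to coordinate 1 and all other vertices to distinct coordinates. Under $\Pi_s$, all $J$ outputs equal $1-s$, so the top gate equals $s$.

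**The losses.** Let $W$ be the symmetric matrix with entry $1$ for each wire inside a copy, entry $J^{-1/2}$ for each wire into the top gate, and zeros elsewhere. The copies have degree at most four, and the star at the top has norm one. Hence $\|W\|\le5$, and the matrix

$$H=\tfrac{3\mu}2\big(I_d+\tfrac1{15}W\big)$$

has all its eigenvalues in $[\mu,2\mu]$.

For $w=(w_1;\dots;w_{2h})$ with $w_p\in\mathbb R^2$, let $E_jw$ have entry $Q^{-1/2}\langle o(q),w_p\rangle$ at leaf $(p,q)$ of copy $j$, and zeros elsewhere. Then $\|E_j\|\le1$. Put

$$\eta=\frac{2\beta}{3\sqrt Q},\qquad A=\eta\big(1-\cos(2\pi/Q)\big)\le\eta.$$

Give each vertex $\ell\ne1$ the amplitude $A_\ell=15^{-\operatorname{depth}(\ell)}A$. Give the top gate the amplitude $A_1=\sqrt J\,15^{-D-1}A$. Let $\theta_\ell=A_\ell$ at all gates, $\theta_\ell=-\eta\cos(2\pi/Q)$ at leaves, and $\theta_\ell=0$ at unused coordinates. Define

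$$f_0(x)=\tfrac12x^\top Hx-\big\langle\omega+\tfrac{3\mu}2\theta,\ x\big\rangle.$$

We have $\|\theta\|^2\le2d\eta^2$, so $\frac32\|\theta\|\le\sqrt d\,\sigma\le\alpha$. On the box, (7) gives

$$\|\nabla f_{il}(x)\|\le2\mu\alpha\sqrt d+\|\omega\|+\mu\alpha+B/2\le B.$$

Thus Assumption 2.1 holds with $L=2\mu$.

**The solution.** Fix an input drawn from $\Pi_s$. Let $x_\ell=A_\ell$ at true vertices and $x_\ell=0$ at all other coordinates. This point lies in the box, since $A_\ell\le\sqrt d\,\sigma\le\alpha$. Write

$$-\nabla F(x)=\omega+\tfrac{3\mu}2\varrho,\qquad\varrho=\theta'-x-\tfrac1{15}Wx,\qquad\theta'=\theta+\tfrac2{3\mu}\bar b.$$

By (5), the entry of $\theta'$ at leaf $(p,q)$ of copy $j$ is $\eta\big(\langle o(q),w_p^j\rangle-\cos(2\pi/Q)\big)$. So $\theta'_\ell=A_\ell$ at true leaves and at all gates, while $\theta'_\ell\in[-2\eta,0]$ at false leaves. We now check each type of coordinate.

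1. *True vertex.* Its inputs, if any, are false, and every gate that it feeds is false. Thus $(Wx)_\ell=0$ and $\varrho_\ell=0$.
2. *False gate inside a copy.* It has a true input of smaller depth, whose amplitude is at least $15A_\ell$. Thus $\varrho_\ell\le0$.
3. *False leaf.* Here $\varrho_\ell\le\theta'_\ell\le0$.
4. *False top gate.* All $J$ outputs are true, so $\frac1{15}(Wx)_1=\sqrt J\,15^{-D-1}A=A_1$ and $\varrho_1=0$.
5. *Unused coordinate.* Here $\varrho_\ell=0$.

In cases 2 and 3, we also have $(Wx)_\ell\le4A+J^{-1/2}A_1\le5\eta$, so $\varrho_\ell\ge-3\eta$. Moreover,

$$\tfrac{3\mu}2\cdot3\eta=3\mu\beta/\sqrt Q\le\mu\sigma\le\omega_\ell.$$

It follows that $-\nabla_\ell F(x)=\omega_\ell$ where $x_\ell>0$, and $-\nabla_\ell F(x)\in[0,\omega_\ell]$ where $x_\ell=0$. Hence $-\nabla F(x)\in\partial g(x)$, and $x=x^\star$.

We conclude that $x_1^\star=s\Delta$ with $\Delta=A_1$. By (5) and the bounds on $J$ and $D$,

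$$\Delta^2=J\,15^{-2D-2}A^2\ge\frac{c\,d\sigma^2}{h^{1+2C_1\ln15}}\ge\frac{c\,d\sigma^2}{\ln^C(1/\delta)}.$$

The claims about testing and estimation follow from Lemma 4.2. ∎

### A.5 Proof of Proposition 4.5

We use the standard properties of zero-concentrated differential privacy (zCDP).

**Fact A.2** (Bun and Steinke [15]). *Adding $\mathcal N(0,\xi^2I_d)$ to a query of Euclidean sensitivity $K$ is $K^2/(2\xi^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.*

**Privacy.** In both cases, $\|\nabla f_{il}(x^t)\|\le BS_t$. In (a), this holds because $x^t\in\operatorname{dom}g$. In (b), the map $G=\nabla f_{il}$ is affine, so for $S\ge1$ and $\|y\|\le R$,

$$\|G(Sy)\|=\big\|\tfrac{S+1}2G(y)-\tfrac{S-1}2G(-y)\big\|\le SB.$$

Given the earlier messages, round $t$ thus has sensitivity at most $2BS_t/m$ and is $\rho(1-\lambda)\lambda^{T-t}$-zCDP. The total is at most $\rho$, and $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon/9+2\epsilon/3\le\epsilon$.

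**Utility in (a).** Let $z^t=x^t-x^\star$. Conditionally on the past, the noise in the argument of the proximal operator in (8) has mean zero and covariance

$$\frac{\gamma^2S_t^2\xi_t^2}nI_d=18\sigma^2(1-\lambda)\lambda^{t-T}S_t^2\,I_d.\tag{13}$$

The map $x\mapsto x-\gamma\nabla F(x)$ is $\lambda$-Lipschitz, the proximal operator is nonexpansive, and their composition fixes $x^\star$. Hence

$$\mathbb E\|z^{t+1}\|^2\le\lambda^2\,\mathbb E\|z^t\|^2+18d\sigma^2(1-\lambda)\lambda^{t-T}.$$

Unrolling this recursion and using $(1-\lambda)\sum_{t\le T}\lambda^{T-t}\le1$ proves (a).

**Utility in (b).** Here $z^{t+1}$ equals $Mz^t$ plus the noise, where $M=I_d-\gamma\nabla^2F$ satisfies $\|M\|\le\lambda$. Since $\lambda\ge1/2$, the choice of $T$ gives $\lambda^{-T}\le2R/\sigma$.

We show by induction that $\mathbb ES_t^2\le5$. This is clear for $t=1$. Suppose that it holds up to time $t\le T$. The noise terms are martingale differences, so (13) gives, for every unit vector $v$,

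$$\begin{aligned}\mathbb E\langle v,z^{t+1}\rangle^2&\le\langle v,M^tz^1\rangle^2+90\sigma^2(1-\lambda)\sum_{t'\le t}\lambda^{2(t-t')}\lambda^{t'-T}\\&\le\langle v,M^tz^1\rangle^2+90\sigma^2\lambda^{t-T}.\end{aligned}\tag{14}$$

Summing over an orthonormal basis yields $\mathbb E\|z^{t+1}\|^2\le R^2+180d\sigma R\le\frac32R^2$. Since $S_{t+1}\le1+\|z^{t+1}\|/R$, we get $\mathbb ES_{t+1}^2\le2+3=5$, which closes the induction. Taking $t=T$ in (14) gives

$$\mathbb E\langle v,z^{T+1}\rangle^2\le\lambda^{2T}R^2+90\sigma^2\le91\sigma^2.\qquad∎$$
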